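# Sample Complexity of Learning Attractive MRFs from Reference Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a polynomial-time estimator for the pairwise parameters of attractive Markov Random Fields with arbitrary unary factors. Its sample complexity for each parameter is polynomial in the model size and in that parameter's Cramér–Rao bound. We assume nothing about degree, treewidth, factor strength or mixing, and the likelihood of these models is #BIS-hard to approximate. The estimator compares each example with a reference assignment drawn from the data and minimizes a convex loss that counts clusters on which the two differ. The unary factors cancel and are not estimated. Finally, we show that composite likelihood with fixed low-treewidth components can miss the Cramér–Rao bound by an exponential factor on this class.

## 1 Introduction

Maximum likelihood estimation (MLE) is the statistical benchmark for learning Markov Random Fields (MRFs), but it requires inference. Maximum pseudolikelihood and composite likelihood estimation (MPLE and MCLE) avoid global inference by predicting a set of variables, called a *component*, from all the others.

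Bradley and Guestrin [3] bound the sample complexity of each estimator in terms of $C_{min}$, the smallest eigenvalue of the Hessian of its loss. In their experiments, MPLE's eigenvalue falls far below MLE's as degrees and factor strengths grow, especially for *associative* factors, which reward agreement. They recover part of the loss with tree-structured components.

We ask whether this gap is a necessary price of tractability. *On associative models, is there a tractable loss whose $C_{min}$ is always polynomially comparable to that of MLE?*

For the pairwise parameters, we prove that there is. On a graph with $m$ edges, our loss has smallest eigenvalue at least $4C_{min}^2/m$, where $C_{min}$ is MLE's eigenvalue. The comparison also holds one parameter at a time, so a well-determined parameter is learned even if others are nearly unidentifiable. We turn it into a PAC bound that holds for every attractive model over finitely many ordered labels.

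The loss borrows the *reference assignment* of the canonical parametrization [1], which [3] relates to MPLE. There the reference is fixed and arbitrary. We take it to be a second training example and let it determine the components. We end by showing that no fixed choice of low-treewidth components has the same guarantee.

## 2 Related Work

General polynomial-time learners [14, 27, 28] have sample bounds exponential in the *width*, the largest total factor strength at a variable. So does the learner of [10] for ferromagnets with arbitrary fields. This dependence is necessary in the worst case [23], but an individual model can have large width and still be easy for MLE. Results beyond bounded width cover random interactions [5, 9], or bounded operator norm together with a functional inequality [6]. Comparisons of MPLE and MCLE with MLE also rely on functional inequalities [15, 16]. Attractive Gaussian models can be learned without condition number bounds [13].

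For binary ferromagnets whose fields share one sign, approximate MLE is tractable [12]. With mixed signs, approximating the partition function is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs [11]. No polynomial-time algorithm is known for it; [18] gives a recent subexponential one. To our knowledge, ours is the first polynomial-time guarantee on this class whose sample complexity is polynomial in the Cramér–Rao bound.

Several of our tools are known.

- Conditioning on two examples to cancel nuisance factors appears in [17] and, for multivariate models, in [24, 29].
- The duplicate-variable representation of ferromagnets is classical [21]. Swaps between two copies are used in [4], and cluster swaps in [22, 25]. The clusters are those of Edwards and Sokal [8].
- Convexity of our loss is an instance of the concavity of Poisson-rounded matroid rank [7].
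- Our gradient is a one-step Swendsen–Wang contrastive divergence update for the conditioned pair. Such updates were used on single examples in [20].
- Our finite-sample argument follows the self-concordance method of [2, 19].

Our contributions are the loss built from these tools, its comparison with the Fisher information, and the lower bound for fixed components.

## 3 Learning Pairwise Parameters

Let $Y=(Y_1,\dots,Y_N)$ have finite ordered label sets. We consider models

$$P(y)\propto\exp\big(\theta^{*\top}\phi(y)\big)\prod_i\nu_i(y_i),\qquad \theta^*\in[0,\infty)^r, \tag{1}$$

with unknown positive *unary factors* $\nu_i$. Each feature belongs to one of the $m\le r$ edges of a graph. It is a product of two thresholds,

$$\phi_t=\alpha_t\beta_t,\qquad \alpha_t=\mathbf 1[y_i\ge a_t],\quad \beta_t=\mathbf 1[y_j\ge b_t].$$

We call these models *attractive*. They include every pairwise model with supermodular log-factors, whose mixed second differences are the $\theta_t^*$. For binary variables, these are the associative models with arbitrary fields.

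Let $C_{min}$ be the smallest eigenvalue of the log loss Hessian at the target, using the features $\phi_t$ and the nonconstant unary features $\mathbf 1[y_i\ge a]$. The information about a single parameter is

$$I_t=\min_{c,f}\ \mathbf{Var}\Big[\phi_t-\sum_{t'\ne t}c_{t'}\phi_{t'}-\sum_if_i(Y_i)\Big]\ \ge\ C_{min}. \tag{2}$$

The Cramér–Rao bound for $\theta_t$, which is the asymptotic variance of unconstrained MLE, is $1/I_t$.

**Reference assignments.** Split $2n$ i.i.d. examples into $n$ pairs $(y,\bar y)$. Let $T=(y^+,y^-)$ consist of a pair's coordinatewise maximum and minimum. On the set $D=\{i:y_i\ne\bar y_i\}$, let $s_i=\operatorname{sign}(y_i-\bar y_i)$. An edge inside $D$ is *concordant* if its two signs agree and *discordant* otherwise. For a feature on the edge $\{i,j\}$, define

$$w_t=\phi_t(y_i^+,y_j^+)+\phi_t(y_i^-,y_j^-)-\phi_t(y_i^+,y_j^-)-\phi_t(y_i^-,y_j^+)\in\{0,1\}.$$

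Let $g_t=w_t$ if the edge is discordant, and $g_t=0$ otherwise. Then

$$\phi(y)+\phi(\bar y)=\phi(y^+)+\phi(y^-)-g.$$

The product $\nu_i(y_i)\nu_i(\bar y_i)$ depends only on $T$, so

$$P(s\mid T)\propto\exp(-\theta^{*\top}g). \tag{3}$$

**The cluster loss.** Let $J_e(\theta)$ be the sum of $\theta_tw_t$ over the features on edge $e$. Form a random graph $\omega$ on $D$ by keeping each concordant edge independently with probability $1-e^{-J_e(\theta)}$. Its connected components are the *clusters*. Define

$$\ell(\theta;y,\bar y)=\theta^\top g+\mathbf E_\omega[\text{number of clusters}]. \tag{4}$$

We write $\hat\ell$ for the average of $\ell$ over the training pairs.

One draw of $\omega$ gives an unbiased gradient in time $O(N+r)$. Its $t$-th entry is $w_t$ if the feature's edge is discordant, $-w_t$ if the edge is concordant and joins two different clusters, and $0$ otherwise.

**The estimator.** Fix $\delta\in(0,1)$ and set

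$$B=\log(8nr/\delta),\qquad K=\lceil16B^2n^2\rceil.$$

Starting at $0$, run $K$ steps of projected stochastic gradient descent on $[0,B]^r$ with step size $B/\sqrt K$. Each step uses a uniformly chosen training pair and a fresh $\omega$. The estimate $\hat\theta$ is the average iterate. Computing it takes $O((N+r)B^2n^2)$ operations.

## 4 Sample Complexity Bounds

We first compare the cluster loss with the log loss, and then derive bounds on parameter error. All proofs are in the appendix.

### 4.1 Eigenspectra

Let $H=\mathbf E[\nabla^2\ell(\theta^*)]$.

**Theorem 4.1. (Cluster loss vs. log loss)** *The cluster loss is convex on $[0,\infty)^r$. Its gradient at $\theta^*$ has mean zero and covariance at most $2H$. For every $u\in\mathbb R^r$ and every $t$,*

$$u^\top Hu\ge\frac{4I_t^2}{m}\,u_t^2,\qquad u^\top Hu\ge\frac{4C_{min}^2}{m}\,\|u\|_2^2. \tag{5}$$

Hence the sandwich variance for $\theta_t$, per example, is at most $m/I_t^2$. This is $m$ times the square of the Cramér–Rao bound.

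The square in Eq. (5) cannot be removed. On one binary edge with label probabilities $(\frac12-p,p,p,\frac12-p)$, we have $H=2p^2$ and $I_t\sim p/2$ as $p\to0$.

### 4.2 Parameter Estimation

Our main theorem places no condition on the target beyond Eq. (1).

**Theorem 4.2. (PAC bound)** *For every attractive MRF and every $n\ge1$, with probability at least $1-\delta$, all parameters satisfy*

$$|\hat\theta_t-\theta_t^*|\le\frac{10}{I_t}\sqrt{\frac{mr^3B^3}{n}}. \tag{6}$$

The estimator does not need to know $I_t$ or any bound on factor strength. The graph may be taken to be complete, with $I_t$ computed accordingly, so the structure need not be known either.

When all parameters are well determined, we obtain a sharper bound.

**Corollary 4.3. (Sample complexity)** *Let $0<\epsilon\le1$. Then $\|\hat\theta-\theta^*\|_1\le\epsilon$ with probability at least $1-\delta$, provided that*

$$n\ge\frac{200\,m}{C_{min}^2}\,\frac1{(\epsilon/r)^2}\,\log\frac{8nr}{\delta}. \tag{7}$$

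Up to the factor $m$ and the logarithm, this is the bound that [3, Corollary 4.2] gives for MLE. Here it is attained in polynomial time for the pairwise parameters.

### 4.3 CRFs and Real-Valued Variables

Much of the analysis uses only Eq. (3). Let $G=\mathbf E[gg^\top]$, a matrix that can be estimated from data without inference.

**Theorem 4.4. (General features)** *Let the labels be discrete or real, and let the $\phi_t$ be any pairwise features with $0\le w_t\le1$. Suppose the pairs are i.i.d. from any distribution satisfying Eq. (3), with $\theta^*\in[0,B]^r$. With probability at least $1-\delta/2$, the error $u=\hat\theta-\theta^*$ satisfies*

$$u^\top Gu\le\frac{71\,mrB}{n}\,(2+\|u\|_1)^2. \tag{8}$$

This covers features $y_iy_j$ on $[0,1]$ with nonparametric unary factors. It also covers Conditional Random Fields (CRFs) whose unary factors are arbitrary functions of an input, given two independent labelings per input. Our comparison with the Cramér–Rao bound is proved only for Eq. (1).

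## 5 Structured Composite Likelihood

We now give models on which our bounds are polynomial and those based on width are exponential. This section uses variables $\sigma_i\in\{\pm1\}$ and features $\sigma_i$ and $\sigma_i\sigma_j$. The recoding divides pairwise parameters by 4 and changes $C_{min}$ by at most a polynomial factor in $N$.

**Proposition 5.1. (Models with hubs)** *Designate some variables as hubs. Suppose that flipping any other variable changes the probability of an assignment by a factor of at most $e^\lambda$. Suppose also that the features involving only hubs have covariance at least $c\,\mathrm{Id}$, with $0<c\le1$. Then $C_{min}\ge(ce^{-\lambda}/N)^{O(1)}$.*

The hubs may have any degree, and the fields may have either sign. For attractive models of this kind with $\lambda=O(\log N)$ and $c\ge N^{-O(1)}$, Corollary 4.3 is polynomial in $N$. Fixed components can fail on them, even when their treewidth is linear in $N$.

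**Theorem 5.2. (Fixed components)** *For each $d\ge4$ there is a binary attractive MRF on $N=2d+2$ variables, with $C_{min}\ge N^{-O(1)}$ and a parameter with $I_t=1/16$, for which the following holds. Let $\mathcal A$ be any family of components that covers the variables, each inducing a subgraph of treewidth at most $d/4-1$. Then unconstrained MCLE has asymptotic variance for $\theta_t$ at least*

$$\tfrac18e^{d/50}\cdot I_t^{-1}.$$

*This holds for joint optimization with any positive weights and for disjoint optimization followed by averaging.*

The number of components is unrestricted, so combining many tree-structured estimators does not help.

## 6 Discussion

For the pairwise parameters of attractive MRFs, tractability costs at most a polynomial in statistical efficiency. Fixed likelihood components can cost an exponential. Our bounds are polynomial in the dimension, so methods with logarithmic dependence on $N$ remain preferable at small width.

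**Open questions.** The main one is whether the unary factors can also be learned in time polynomial in $N$ and $1/C_{min}$. Fitting them by moment matching requires inference, and our method does not address this. We also do not know whether reusing all pairs of examples reduces $1/I_t^2$ to $1/I_t$, or whether one labeling per input suffices for CRFs.

## 7 APPENDIX

### 7.1 The Cluster Loss and Its Derivatives

This subsection assumes only Eq. (3), $\theta^*\ge0$ and $0\le w_t\le1$.

A *bundle* $b$ is the set of all graph edges between two distinct clusters of $\omega$, when this set is nonempty. There are at most $m$ bundles. Signs are constant on clusters, so each bundle has a sign $s_b$, the product of its two cluster signs. For $u\in\mathbb R^r$, write $u(b)=\sum_{e\in b}J_e(u)$. Note that $\sum_e|J_e(u)|\le\|u\|_1$. Every discordant edge lies in a bundle, so

$$u^\top g=\sum_{b:\,s_b=-1}u(b). \tag{9}$$

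**Lemma 7.1.** *For every pair and every $\theta\ge0$,*

$$u^\top\nabla\ell(\theta)=-\mathbf E_\omega\sum_bs_bu(b),\qquad u^\top\nabla^2\ell(\theta)u=\mathbf E_\omega\sum_{b:\,s_b=1}u(b)^2. \tag{10}$$

*If also $\theta+u\ge0$, then*

$$\ell(\theta+u)\ge\ell(\theta)+u^\top\nabla\ell(\theta)+\frac{u^\top\nabla^2\ell(\theta)u}{2+\|u\|_1}. \tag{11}$$

**Proof:** For any function $F$ and concordant edge $e$, conditioning on the other edges gives

$$\frac{\partial}{\partial J_e}\mathbf E_\omega F(\omega)=\mathbf E_\omega[F(\omega\cup e)-F(\omega)]. \tag{12}$$

Adding $e$ lowers the cluster count by one if $e$ lies in a bundle, and otherwise leaves it unchanged. The derivative of the expected count in direction $u$ is therefore the expectation of $F_1=-\sum_{s_b=1}u(b)$. With Eq. (9), this gives the gradient.

Adding an edge of a concordant bundle $b$ makes exactly the edges of $b$ internal to a cluster, so it increases $F_1$ by $u(b)$. Applying Eq. (12) again gives the Hessian.

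Let $Q(\omega)=\sum_{s_b=1}u(b)^2$. Merging two clusters deletes one bundle and merges some others in disjoint pairs of equal sign. Since $(a+a')^2\le2a^2+2a'^2$, we have $0\le Q(\omega\cup e)\le2Q(\omega)$. Thus $|Q(\omega\cup e)-Q(\omega)|\le Q(\omega)$.

Put $x=\|u\|_1$ and $h(\tau)=u^\top\nabla^2\ell(\theta+\tau u)u$. Eq. (12) now gives $h'\ge-xh$, so $h(\tau)\ge e^{-\tau x}h(0)$. Taylor's formula yields Eq. (11), because

$$\int_0^1(1-\tau)e^{-\tau x}d\tau=\frac{e^{-x}+x-1}{x^2}\ge\frac1{2+x}.$$

The last inequality says $(2+x)e^{-x}+x-2\ge0$. This function vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$. ■

**Lemma 7.2.** *At $\theta^*$, the gradient has mean zero and covariance at most $2H$, and $G\preceq mH$. Moreover, each edge $e$ is discordant with probability at most $e^{-J_e(\theta^*)}$ given $T$.*

**Proof:** Draw $\omega$ using $\theta^*$. By Eq. (3), the law of $(s,\omega)$ given $T$ is proportional to

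$$\prod_{e\in\omega}(1-e^{-J_e})\,\mathbf 1[e\text{ concordant}]\ \prod_{e\notin\omega}e^{-J_e},$$

with products over edges inside $D$. Given $(T,\omega)$, the cluster signs are therefore independent and uniform [8]. The $s_b$ are then uniform and pairwise uncorrelated, while the $u(b)$ are fixed.

By Eq. (10), the gradient has mean zero and

$$u^\top Hu=\tfrac12\mathbf E\sum_bu(b)^2.$$

Jensen's inequality gives

$$\mathbf E(u^\top\nabla\ell)^2\le\mathbf E\Big(\sum_bs_bu(b)\Big)^2=2u^\top Hu.$$

By Eq. (9) and Cauchy–Schwarz,

$$u^\top Gu=\tfrac14\mathbf E\Big(\sum_bu(b)\Big)^2+\tfrac14\mathbf E\sum_bu(b)^2\le\frac{m+1}2\,u^\top Hu\le m\,u^\top Hu.$$

Finally, given $T$, the probability that $e$ is discordant equals the probability that it lies in a concordant bundle. The latter event requires $e$ to be concordant and not kept, which has probability at most $e^{-J_e}$. ■

### 7.2 Comparison with the Log Loss

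The next lemma uses the threshold form of the features. Once the reference is fixed, $u^\top g$ is a linear combination of the original model's features.

**Lemma 7.3.** *Under Eq. (1), $u^\top Gu\ge4I_t^2u_t^2$ for each $t$, and $u^\top Gu\ge4C_{min}^2\|u\|_2^2$.*

**Proof:** Write $\bar\alpha_t,\bar\beta_t$ for the thresholds evaluated at $\bar y$. We have $g_t=1$ exactly when one of $(\alpha_t,\beta_t)$ and $(\bar\alpha_t,\bar\beta_t)$ is $(1,0)$ and the other is $(0,1)$. Hence

$$g_t=\begin{cases}\alpha_t-\phi_t(y)&\text{if }(\bar\alpha_t,\bar\beta_t)=(0,1),\\ \beta_t-\phi_t(y)&\text{if }(\bar\alpha_t,\bar\beta_t)=(1,0),\\0&\text{otherwise.}\end{cases}$$

For fixed $\bar y$, it follows that $u^\top g=-v^\top\phi(y)+\sum_if_i(y_i)$ for some functions $f_i$, where $v_t=u_t\mathbf 1[\bar\alpha_t\ne\bar\beta_t]$. Since $Y$ is independent of $\bar Y$, the conditional second moment of $u^\top g$ is at least $I_tv_t^2$, and also at least $C_{min}\|v\|_2^2$. Setting $p_t=P(\alpha_t\ne\beta_t)$ and averaging over $\bar Y$ gives

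$$u^\top Gu\ge p_tI_tu_t^2,\qquad u^\top Gu\ge C_{min}\sum_tp_tu_t^2.$$

Finally, $\phi_t-\frac12(\alpha_t+\beta_t)=-\frac12\mathbf 1[\alpha_t\ne\beta_t]$. Eq. (2) therefore gives $p_t\ge4I_t\ge4C_{min}$. ■

**Proof of Theorem 4.1:** Convexity follows from Eq. (10). The remaining claims follow from Lemmas 7.2 and 7.3. ■

### 7.3 Parameter Estimation with Bounded Strength

We use three standard facts.

- *Matrix Chernoff* [26]. If $X_1,\dots,X_n$ are independent $r\times r$ matrices with mean $\mathrm{Id}$ and $0\preceq X_k\preceq\rho\,\mathrm{Id}$, their average is at least $\mathrm{Id}/2$ except with probability at most $re^{-n/(8\rho)}$.
- *Bernstein.* The average of $n$ i.i.d. centered variables with variance at most $v$ and magnitude at most $a$ has magnitude at most $\sqrt{2vB/n}+2aB/(3n)$ except with probability at most $2e^{-B}$.
- *Projected gradient descent* [30]. With step size $\gamma$ and update directions $z_k$, every feasible $\theta$ satisfies $\sum_kz_k^\top(\theta_k-\theta)\le\|\theta_1-\theta\|_2^2/(2\gamma)+\frac\gamma2\sum_k\|z_k\|_2^2$.

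**Proof of Theorem 4.4:** Set $\eta=rB/n$ and $R=2+\|u\|_1$, and note that $B>2$. By Lemma 7.2, it suffices to show that $u^\top Hu\le71\eta R^2$. Since $u^\top Hu\le\|u\|_1^2$, this is immediate if $n<16B$. Assume $n\ge16B$, and let $M=H+16\eta\,\mathrm{Id}$.

*Optimization error.* Condition on the data. The stochastic gradients $z_k$ have entries in $[-1,1]$, so

$$\sum_kz_k^\top(\theta_k-\theta^*)\le rB\sqrt K.$$

The martingale differences $(\nabla\hat\ell(\theta_k)-z_k)^\top(\theta_k-\theta^*)$ have magnitude at most $2rB$. By convexity and Azuma's inequality, with probability at least $1-e^{-B}$,

$$\hat\ell(\hat\theta)-\hat\ell(\theta^*)\le\frac{rB}{\sqrt K}\big(1+2\sqrt{2B}\big)\le\eta. \tag{13}$$

*Second-order term.* By Eq. (10), the Hessian $H_k$ of the $k$-th pair at $\theta^*$ satisfies $0\preceq H_k\preceq r\,\mathrm{Id}$. The matrices $M^{-1/2}(H_k+16\eta\,\mathrm{Id})M^{-1/2}$ have mean $\mathrm{Id}$ and norm at most $1+r/(16\eta)\le n/(8B)$. So with probability at least $1-re^{-B}$,

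$$\nabla^2\hat\ell(\theta^*)\succeq\tfrac12M-16\eta\,\mathrm{Id}. \tag{14}$$

*First-order term.* Let $v$ be a column of $M^{-1/2}$. By Lemma 7.2, $v^\top\nabla\ell(\theta^*)$ is centered with variance at most 2. Its magnitude is at most $\sqrt{r/(16\eta)}=\frac14\sqrt{n/B}$. Bernstein's inequality bounds its empirical average by $\frac{13}6\sqrt{B/n}$. A union bound over columns gives, with probability at least $1-2re^{-B}$,

$$\|M^{-1/2}\nabla\hat\ell(\theta^*)\|_2^2\le5\eta. \tag{15}$$

The total failure probability is at most $4re^{-B}\le\delta/2$. Let $x^2=u^\top Mu$. Average Eq. (11) over the data and substitute Eqs. (13)–(15):

$$\tfrac12x^2-16\eta R^2\le R\big(\eta+\sqrt{5\eta}\,x\big).$$

Since $R\ge2$, this gives $x^2\le2\sqrt{5\eta}\,Rx+33\eta R^2$. Hence

$$u^\top Hu\le x^2\le(\sqrt5+\sqrt{38})^2\eta R^2\le71\eta R^2.\qquad\blacksquare$$

### 7.4 Parameter Estimation with Arbitrary Strength

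**Proof of Theorem 4.2:** Call $t$ *heavy* if $\theta_t^*>B$, and let $\theta_t^\circ=\min(\theta_t^*,B)$. Define a law $P^\circ$ on pairs that keeps the distribution of $T$ and uses $\theta^\circ$ in Eq. (3). Let $G^\circ$ be its matrix $\mathbf E[gg^\top]$.

Let $F$ be the event that $g_t=0$ for all heavy $t$. By the last claim of Lemma 7.2, under either law, $F$ fails with probability at most

$$\zeta=re^{-B}=\delta/(8n)$$

given $T$. On $F$ we have $\theta^{*\top}g=\theta^{\circ\top}g$, so the two laws agree given $T$ and $F$. Their total variation distance is therefore at most $\zeta$, and for every $u$,

$$u^\top Gu\le\frac{u^\top G^\circ u}{1-\zeta}+\zeta\|u\|_1^2.$$

Couple the $n$ training pairs to pairs from $P^\circ$, with failure probability at most $\delta/8$. Apply Theorem 4.4 to $P^\circ$. Since $\zeta\le\min(1/8,\,rB/n)$, the vector $u=\hat\theta-\theta^\circ$ satisfies

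$$u^\top Gu\le\frac{84\,mrB}{n}(2+\|u\|_1)^2 \tag{16}$$

with probability at least $1-\delta$.

Now $2+\|u\|_1\le2rB$, so Lemma 7.3 gives $I_t^2u_t^2\le84\,mr^3B^3/n$. This proves Eq. (6) when $t$ is not heavy.

For every $t$, Lemmas 7.2 and 7.3 also give

$$4I_t^2\le G_{tt}=P(g_t=1)\le e^{-\theta_t^*}. \tag{17}$$

The function $xe^{-x/2}$ decreases for $x\ge2$. So for heavy $t$,

$$I_t|\hat\theta_t-\theta_t^*|\le\tfrac12\theta_t^*e^{-\theta_t^*/2}\le\tfrac12Be^{-B/2}\le B/\sqrt n,$$

which again implies Eq. (6). ■

**Proof of Corollary 4.3:** By Eq. (17), a heavy parameter would give $4C_{min}^2\le e^{-B}\le1/n$, contradicting Eq. (7). So $\theta^\circ=\theta^*$. Eq. (16) and Lemma 7.3 give

$$\|u\|_1^2\le r\|u\|_2^2\le\frac{21\,mr^2B}{nC_{min}^2}(2+\|u\|_1)^2\le\frac{\epsilon^2}9(2+\|u\|_1)^2.$$

Thus $\|u\|_1\le2\epsilon/(3-\epsilon)\le\epsilon$. ■

### 7.5 Structured Composite Likelihood

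**Proof of Proposition 5.1:** Let $f$ be a centered linear combination of the features with $L^2(P)$ norm 1. Call a quantity *moderate* if its magnitude is at most $(Ne^\lambda/c)^{O(1)}$. It suffices to show that every coefficient of $f$ is moderate.

For a non-hub $j$, let $\partial_jf=\frac12\sigma_j(f-f\circ\mathrm{flip}_j)$. This operator has norm at most $e^{\lambda/2}$. For distinct non-hubs $j,k$, the coefficient of $\sigma_j\sigma_k$ equals $\partial_j\partial_kf$, so it is moderate. Subtracting all these terms leaves a function $f_1$ of moderate norm.

Each $\partial_jf_1$ is an affine function of the hubs with moderate norm. The covariance assumption makes its linear coefficients moderate, and hence also its constant term. Subtracting $\sum_j\sigma_j\partial_jf_1$ from $f_1$ leaves a constant plus a combination of hub features, again of moderate norm. The covariance assumption bounds the remaining coefficients. ■

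**Proof of Theorem 5.2:** The model has two sides. Each has a hub joined to $d$ leaves by edges of weight 1, and its leaves form a clique with weights $1/(2d)$. All fields are zero. A *bridge* joins the two hubs and has true weight zero. Let $\psi$ be the product of the hub variables. Proposition 5.1 applies with $\lambda=3$ and $c=1$.

*Symmetry.* Flipping all variables on either side preserves $P$. The feature $\psi$ is the only one that changes sign under each of the two flips. Its row in the Hessian of the log loss, and of every component's loss, therefore vanishes off the diagonal. The Cramér–Rao bound for the bridge weight is $1/\mathbf{Var}[\psi]=1$, which corresponds to $I_t=1/16$.

For a component $A$, let

$$W_A=1-\psi\,\mathbf E[\psi\mid\sigma_{\setminus A}]\ge0.$$

Its score for the bridge is $\psi W_A$, and its diagonal Hessian entry is $\mathbf EW_A$. By the sandwich formula, MCLE has asymptotic variance

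$$\frac{\mathbf EW^2}{(\mathbf EW)^2},\qquad W=\sum_Ac_AW_A,\quad c_A\ge0.$$

For joint optimization, the $c_A$ are the component weights. For disjoint optimization, $c_A=1/\mathbf EW_A$ for components containing a hub, and $c_A=0$ otherwise.

*A rare event.* Given all other variables, a leaf agrees with its hub with probability at least $1/(1+e^{-1})>0.73$. The number of agreeing leaves on a side thus stochastically dominates $\mathrm{Binomial}(d,0.73)$. Let $\mathcal E$ be the event that at most $5d/8$ leaves agree on some side. Hoeffding's inequality gives $P(\mathcal E)\le2e^{-d/50}$.

By the treewidth bound, $A$ contains at most $d/4$ leaves of each clique. Let $\tau_A$ be the product of the two sides' majority signs among leaves outside $A$, with ties broken by a fixed rule. Outside $\mathcal E$, each side has more than $3d/8$ agreeing leaves outside $A$ and fewer than $3d/8$ disagreeing leaves. So $\tau_A=\psi$ outside $\mathcal E$.

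*The variance bound.* Let $\pi=P(\psi\ne\tau_A\mid\sigma_{\setminus A})$. Then $W_A=2\pi$ when $\psi=\tau_A$, and $W_A=2(1-\pi)$ otherwise. The two cases contribute equally to the conditional mean, so

$$\mathbf EW_A=2\,\mathbf E\big[W_A\mathbf 1[\psi\ne\tau_A]\big]\le2\,\mathbf E[W_A\mathbf 1_{\mathcal E}].$$

Sum with weights $c_A$ and apply Cauchy–Schwarz to get $(\mathbf EW)^2\le4P(\mathcal E)\,\mathbf EW^2$. The variance is therefore at least $1/(4P(\mathcal E))\ge e^{d/50}/8$ times the Cramér–Rao bound. ■
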